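\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newenvironment{pf}[1][Proof]{\par\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Linear Codes of Large Dual Distance Have No Coding Gain on Symmetric Channels Under Small Linear-Programming or Semidefinite Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
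\maketitle

\begin{abstract}
Decoders are considered which minimize the log-likelihood cost over a fixed linear or semidefinite relaxation of a linear code over a finite ring, with arbitrary auxiliary variables. The channel is any fixed symmetric memoryless channel with integrable log-likelihood ratios. Let $n$ be the length, $N$ the size of the relaxation, and $d$ the dual distance after a small fraction of the coordinates is deleted. It is proved that if $\log(nN)$ is at most a small constant times $d/\log^2 d$, then for a random codeword the output is, with high probability, close to the uncoded symbol decisions. For linear programs invariant under translation by codewords, the factor $\log^2 d$ is not needed and the result holds for every codeword. In particular, no such decoder of size $\exp(o(n/\log^2 n))$ decodes a random linear code with PSK modulation at any fixed signal-to-noise ratio, or a random regular LDPC code of fixed positive rate and large check degree $d_c$ at crossover probability above $11(\log d_c)/d_c$. Binary codes are also given which approach capacity under bitwise sum-product decoding and defeat all decoders of this kind and size.
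\end{abstract}

\section{Introduction}
\emph{Linear-programming} (LP) decoding was introduced for binary codes in \cite{FWK} and for codes over rings in \cite{FSBG}. Flanagan \cite{Flanagan} showed that, under a symmetry condition on the channel, its error rate does not depend on the transmitted codeword, and that the same holds for \emph{sum-product} (SP) decoding. His proof for LP decoding uses just one property of the polytope: translation by a codeword extends to a bijection of the polytope. This raises the question of how well any relaxation with this property can decode, and whether giving up the property helps.

Whether tighter relaxations can approach maximum-likelihood (ML) performance was already asked in \cite{FWK}. LP decoding reaches capacity for specially designed codes \cite{FS}. The negative results on decoding thresholds known to us concern specified relaxations: the fundamental polytope \cite{VK,BGU}, and the Sherali--Adams and Lasserre hierarchies for random low-density parity-check (LDPC) codes \cite{GL}. They leave open the possibility that well-chosen auxiliary variables do much better.

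Lower bounds for arbitrary semidefinite relaxations of optimization problems were obtained in \cite{LRS}, and exponential bounds have appeared recently \cite{KL,BI}. A large integrality gap does not by itself imply decoding failure, however. A decoder only needs to be exact on noisy codewords, which at rates below capacity form an exponentially small set of cost vectors.

In this work it is shown that, for codes of large dual distance on symmetric channels, every small relaxation fails on noisy codewords as well. Its optimum is essentially the uncoded decision. When the dual distance is linear in $n$, the exponent of the size bound is optimal up to a constant for invariant linear programs, and up to $O(\log^2 n)$ for arbitrary semidefinite programs. The threshold bound of \cite{GL} is thereby extended, with the loss of a factor $O(\log d_c)$, from two hierarchies to all relaxations of size $\exp(o(n/\log^2 n))$.

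The general case uses the fact that noise brings a positive semidefinite matrix-valued function close to a low-degree sum of squares. For the binary cube, a statement of this kind is \cite[Theorem 3.4]{BI}, where it is combined with bounded independence to bound the size of formulations. We claim no priority for that tool, and prove in the Appendix the version we need, which covers any alphabet. Here the tool is applied twice. The second application produces pseudocodewords near noisy codewords, and not only near uniformly random words.

\section{General Framework}
Let $\rrr$ be a ring with identity having $q\ge2$ elements, let $\cI=\{1,\ldots,n\}$, and let $\code\subseteq\rrr^n$ be a linear code. Only the additive structure of $\code$ is used. We write $\Ex_c$ for the average over $c\in\code$. Logarithms are natural.

For $S\subseteq\cI$, let $d(S)$ be the largest $d\le|S|+1$ such that any $d-1$ coordinates in $S$ of a random codeword are independent and uniform. This is the \emph{dual distance} of the code obtained by deleting the coordinates outside $S$.

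An equivalent description uses additive characters of $\rrr^n$. The support of a character is the set of coordinates on which it depends, and its weight is the size of that set. A \emph{parity check} is a nontrivial character which is trivial on $\code$; over a field these correspond to the nonzero dual codewords. Then $d(S)$ is the least weight of a parity check supported in $S$, or $|S|+1$ if there is none.

Let $\Delta$ be the set of vectors $f=(f_i^{(\alpha)})_{i\in\cI,\alpha\in\rrr}$ in which each $f_i$ is a probability distribution on $\rrr$. For $x\in\rrr^n$, the point $\Xi(x)\in\Delta$ has $f_i^{(x_i)}=1$ for all $i$. This is the embedding of \cite{Flanagan}, with the redundant coordinate $\alpha=0$ retained.

The channel is memoryless. Its output alphabet $\Sigma$ is finite or Euclidean, and its transition probabilities (densities) are $p(y|\alpha)$. Throughout, these are assumed positive, and each log-likelihood ratio is assumed integrable under each input. Let $\cM(y)$ be the set of symbols $\alpha$ which maximize $p(y|\alpha)$, and put
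\[
p_0=\Pr\big(0\notin\cM(y)\;\big|\;0\text{ is sent}\big).
\]
If ties have probability zero, $p_0$ is the uncoded error rate for the symbol $0$.

\section{Decoding Algorithms}
\subsection{Convex Decoders}
A \emph{relaxation of size $N$} is a set
\[
\cQ=\{(f,w)\in\cA\;:\;L(f,w)\succeq0\},
\]
where $w$ is any finite vector of auxiliary variables, $\cA$ is an affine subspace, and $L$ is an affine map to real symmetric $N\times N$ matrices. We require that for each $c\in\code$ some point of $\cQ$ has $f=\Xi(c)$. We also require $f\in\Delta$ on $\cQ$, which can be arranged by adding $qn$ to the size. A linear program with $N$ inequalities is the case of diagonal $L$.

The relaxation may depend in any way on the code and the channel, but not on the received word. The \emph{convex decoder} minimizes
\begin{equation}
-\sum_{i\in\cI}\sum_{\alpha\in\rrr}f_i^{(\alpha)}\log p(y_i|\alpha)
\label{eq:cost}
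\end{equation}
over $\cQ$. Since the minimum need not be attained, we allow as output $\hat f$ the $f$-part of any point whose cost is within $1$ of the infimum. A \emph{codeword error} occurs if $c$ is sent and $\hat f\ne\Xi(c)$.

\subsection{Invariant Linear-Programming Decoders}
An \emph{invariant LP of size $N$} is a relaxation $\cQ$ which is a polytope with at most $N$ facets and has the following property. For each $c\in\code$, some affine bijection of $\cQ$ acts on the $f$-part by translating each distribution $f_i$ by $c_i$. The polytope of \cite{FSBG} has this property, by the proof in \cite{Flanagan}.

Without invariance, performance can depend strongly on the codeword. Consider a binary code of minimum distance $d_{\min}$, and the relaxation of size $3n$ given by $f\in\Delta$ and
\[
d_{\min}f_i^{(1)}\le\sum_{j\in\cI}f_j^{(1)}\qquad(i\in\cI).
\]
If the all-zero word is sent over a binary symmetric channel and fewer than $d_{\min}/2$ errors occur, then $\Xi(0)$ is the unique minimizer. A lower bound for general relaxations must therefore allow exceptional codewords.

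\subsection{Sum-Product Decoder}
We use the parallel SP decoder described in \cite{Flanagan}, with ties broken at random. The Tanner graph may have punctured variable nodes, whose channel messages are constant.

\section{Main Result}
\textbf{Symmetry Condition} \cite{Flanagan}.
Every $\beta\in\rrr$ has an associated bijection $\tau_\beta$ of $\Sigma$, an isometry if $\Sigma$ is Euclidean, with $p(y|\alpha)=p(\tau_\beta(y)|\alpha-\beta)$ for all $y$ and $\alpha$.

\smallskip
Under this condition, the law of the vector $(p(y|\beta+\alpha))_{\alpha\in\rrr}$ when $\beta$ is sent does not depend on $\beta$. If $p_0=0$, then by positivity every symbol lies in $\cM(y)$ for almost every $y$. Hence $p_0>0$ whenever the capacity is positive.

\begin{theorem}
\label{thm:main}
Fix a channel satisfying the symmetry condition, and fix $\delta\in(0,1)$. There exist $\epsilon,a>0$ with the following property. Let $S\subseteq\cI$ satisfy $|S|\ge(1-\epsilon)n$ and $d=d(S)\ge2$. Then, with probability $1-o(1)$ as $n\to\infty$, every possible output satisfies
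\begin{equation}
\sum_{i\in\cI}\;\sum_{\alpha\notin\cM(y_i)}\hat f_i^{(\alpha)}\le\delta n
\label{eq:nogain}
\end{equation}
in each of these cases:

(a) $\cQ$ is an invariant LP with $\log(2N)\le ad$, and any given codeword is sent;

(b) $\cQ$ is any relaxation with $\log(nN)\le ad/\log^2d$, and a uniformly random codeword is sent.

The $o(1)$ term is uniform in $\code$, $S$ and $\cQ$.
\end{theorem}

With high probability, the transmitted symbol lies outside $\cM(y_i)$ in $(p_0-o(1))n$ positions. So for $\delta<p_0$, the probability of codeword error tends to $1$. Rounding each $\hat f_i$ to its most probable symbol still leaves at least $(p_0-q\delta-o(1))n$ symbol errors.

The theorem rests on a statement which does not involve the channel. Call $x\in\rrr^n$ \emph{$\epsilon$-reachable} if some point of $\cQ$ has $f_i^{(x_i)}\ge1-\epsilon$ for every $i\in S$.

\begin{proposition}
\label{prop:reach}
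Let $\epsilon\in(0,1)$, $S\subseteq\cI$, $d=d(S)\ge2$ and $K=\lfloor(d-1)/4\rfloor$.

(a) If $\cQ$ is an invariant LP and $N^2(1-\epsilon/2)^K\le1/2$, then every word is $\epsilon$-reachable.

(b) For any relaxation and any fixed $e\in\rrr^n$, the fraction of $c\in\code$ for which $c+e$ is not $\epsilon$-reachable is at most
\[
An^2N^4\exp(-a_0d/\log^2d),
\]
where $A,a_0>0$ depend only on $q$ and $\epsilon$.
\end{proposition}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Put
\[
\ell_i(\alpha)=\log\frac{\max_\beta p(y_i|\beta)}{p(y_i|\alpha)}\ge0 .
\]
On $\Delta$, the cost (\ref{eq:cost}) differs by a constant from $\sum_{i,\alpha}\ell_i(\alpha)f_i^{(\alpha)}$, and we work with the latter. Let $\Lambda_i$ be the largest value of $\ell_i$, and let $\mu_i$ be its least positive value ($\infty$ if there is none). Choose $x_i$ uniformly from $\cM(y_i)$ and put $e=x-c$. By symmetry, the triples $(\Lambda_i,\mu_i,e_i)$ are independent and identically distributed, with a law which does not depend on $c$.

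Choose $\mu\in(0,1]$ with $\Pr(\mu_1<\mu)\le\delta/4$. Set $\Lambda=1+\Ex\Lambda_1$ and $\epsilon=\delta\mu/(8\Lambda)$. By the law of large numbers, with probability $1-o(1)$,
\[
\sum_{i\in\cI}\Lambda_i\le\Lambda n,\qquad\sum_{i\notin S}\Lambda_i\le\epsilon\Lambda n,
\]
and at most $\delta n/2$ indices have $\mu_i<\mu$.

Take $a=\min(\epsilon/40,a_0/5)$. In case (a) we then have $d\ge20$, so $K\ge d/5$ and
\[
N^2(1-\epsilon/2)^K\le\tfrac14\exp(2ad-\epsilon d/10)\le\tfrac14 .
\]
Thus $x$ is $\epsilon$-reachable. In case (b), conditioning on $e$ shows that $x$ is $\epsilon$-reachable except with probability at most $A/(nN)$.

When all these events occur, $\cQ$ has a point of cost at most $2\epsilon\Lambda n=\delta\mu n/4$. The left side of (\ref{eq:nogain}) is then at most $\delta n/2+(\delta\mu n/4+1)/\mu$, which is at most $\delta n$ for large $n$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:reach}]
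In both cases we choose points $z(c)\in\cQ$ with $f$-part $\Xi(c)$, and form affine combinations of them with signed coefficients. Such combinations satisfy all equality constraints, so the work lies in checking the inequalities.

\smallskip
(a) \emph{For invariant linear programs:}

Let $G$ be the group of affine bijections of $\cQ$ which act on $f$ as translation by some codeword. It maps onto $\code$. Let $z(0)$ be the centroid of the polytope $\{(f,w)\in\cQ:f=\Xi(0)\}$. This point is fixed by the kernel of $G\to\code$. We may therefore define $z(c)=gz(0)$, where $g\in G$ is any element lying over $c$.

Scale the slack function of each facet to equal $1$ at the centroid of $\cQ$. The group $G$ permutes these functions. Let $b_j(c)\ge0$ be the slack of facet $j$ at $z(c)$. Translations of $\code$ permute the functions $b_j$, so each $b_j$ is invariant under a subgroup of index at most $N$. (This is the orbit argument of Yannakakis \cite{Y}.) The Fourier expansion of $b_j$ is therefore supported on a group $U_j$ of at most $N$ characters of $\code$.

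We consider only characters of $\rrr^n$ supported in $S$. Since $4K<d$, those of weight at most $2K$ have distinct restrictions to $\code$. Form $E\subseteq S$ by including each coordinate independently with probability $\epsilon/2$. Call $E$ \emph{good} if it meets the support of every character whose weight lies in $(K,2K]$ and whose restriction lies in some $U_j$. There are at most $N^2$ such characters, so $E$ is good with probability at least $1/2$.

Fix a word $x$ and a good set $E$. Let $V$ be the set of characters of weight at most $K$ whose support avoids $E$. Put
\[
\kappa(c)=\sum_{\psi\in V}\psi(x-c),\qquad z_E=\Ex_c\,\kappa(c)z(c).
\]
The function $\kappa$ is real, and $\Ex_c\kappa(c)=1$.

Let $V_j$ consist of the members of $V$ whose restriction lies in $U_j$. A product of two members of $V_j$ avoids $E$, has weight at most $2K$, and restricts into $U_j$. As $E$ is good, its weight is at most $K$. Hence $V_j$ is a group, and the sum of its members takes only the values $0$ and $|V_j|$. The other members of $V$ are orthogonal to $b_j$. The slack of facet $j$ at $z_E$ is therefore
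\[
\Ex_c\,b_j(c)\sum_{\psi\in V_j}\psi(x-c)\ge0,
\]
and so $z_E\in\cQ$.

The hypothesis forces $K\ge1$. Expanding the indicator of $c_i=x_i$ in characters shows that $z_E$ has $f_i^{(x_i)}=1$ for $i\in S\setminus E$. Now average $z_E$ over the random set $E$, conditioned on being good. Since $\Pr(i\in E\mid E\text{ good})\le\epsilon$, the word $x$ is $\epsilon$-reachable.

\smallskip
(b) \emph{For arbitrary relaxations:}

We first fix notation for functions on $\rrr^S$. Let $(\chi_\alpha)_{\alpha\in\rrr}$ be a real orthonormal basis for the uniform measure on $\rrr$, with $\chi_0=1$. For $u\in\rrr^S$, put $\chi_u(x)=\prod_i\chi_{u_i}(x_i)$, and let $|u|$ be the number of nonzero entries of $u$. A matrix-valued function $F=\sum_u\hat F(u)\chi_u$ has \emph{degree} at most $k$ if $\hat F(u)=0$ for $|u|>k$. Define
\[
Z_\zeta F=\sum_u\zeta^{|u|}\hat F(u)\chi_u,\qquad T_t=Z_{\exp(-t)} .
\]
Thus $T_t$ averages $F$ after resampling each coordinate independently with probability $1-\exp(-t)$. For matrices, $|\cdot|$ is the Frobenius norm, and $\|F\|_p=(\Ex|F|^p)^{1/p}$ with respect to the uniform measure.

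Let $\cS_K$ be the convex cone of functions $\Psi^*\Psi$, where $\Psi$ is a complex matrix-valued function of degree at most $K$ with any number of rows. Distances to $\cS_K$ are measured in $\|\cdot\|_2$. The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:sos}
For $s\in(0,1]$ there is a constant $C=C(q,s)$ such that the following holds. Let $M=2^J$ with $J\ge0$ an integer, and let $K\ge CM(J+1)^2$. If $F$ takes positive semidefinite values of order at most $N$, then
\[
\dist(T_sF,\cS_K)\le\eta\|F\|_2,\qquad\eta=CnN(3/4)^M .
\]
\end{lemma}

Take $s=\epsilon/4$, and take $M$ as large as the lemma permits. By enlarging $A$ we may assume that $d$ is large. Then $M$ is at least a constant multiple of $d/\log^2d$.

\emph{Normalization.} Choose the points $z(c)$ arbitrarily, and put $B(c)=L(z(c))$. Restrict these matrices to the sum of their ranges, since they all vanish on its orthogonal complement. Among the convex combinations of the points $z(c)$, let $\bar z$ maximize the determinant of the restricted matrix $L$. After a congruence we have $L(\bar z)=I$. Differentiating $\log\det$ at $I$ in the direction $B(c)-I$ gives $\tr B(c)\le N$. Hence $|B(c)|\le N$. (Rescalings of this kind are used in \cite{BDP,LRS}.)

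\emph{The candidate point.} Define the truncated kernel
\[
\kappa_t(x,c)=\sum_{|u|\le2K}\exp(-t|u|)\,\chi_u(x)\chi_u(c),
\]
in the manner of pseudo-calibration \cite{BHK}. Here $\chi_u$ reads only the coordinates in $S$. Put
\[
b(x)=\Ex_c\,\kappa_0(x,c)B(c),\qquad\tilde z(x)=\Ex_c\,\kappa_{2s}(x,c)z(c).
\]
Since $4K<d$, the functions $\chi_u$ with $|u|\le2K$ are orthonormal on $\code$. In particular $\Ex_c\kappa_{2s}(x,c)=1$, so $\tilde z(x)\in\cA$ and $L(\tilde z(x))=T_{2s}b(x)$. For $i\in S$, the point $\tilde z(x)$ has
\begin{equation}
f_i^{(x_i)}=\exp(-2s)+\frac{1-\exp(-2s)}{q}\ge1-\frac\epsilon2 .
\label{eq:marg}
\end{equation}
Bessel's inequality gives $\|b\|_2\le N$. Every $P\in\cS_K$ has degree at most $2K$, and therefore
\begin{equation}
\Ex\tr(Pb)=\Ex_c\tr\big(P(c)B(c)\big)\ge0 .
\label{eq:pos}
\end{equation}

\emph{First application of the lemma.} Split $T_sb=F_+-F_-$ pointwise into its positive and negative parts. By (\ref{eq:pos}) and Lemma~\ref{lem:sos},
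\begin{align*}
-\|F_-\|_2^2&=\Ex\tr(F_-\,T_sb)\\
&=\Ex\tr\big((T_sF_-)\,b\big)\ge-\eta N\|F_-\|_2 .
\end{align*}
Hence $\|F_-\|_2\le\eta N$. This bound concerns uniformly random words. It does not yet apply to the coset $\code+e$, because $F_-$ need not have low degree.

\emph{Second application of the lemma.} We have $T_{2s}b=T_sF_+-T_sF_-$ and $\|F_+\|_2\le N$. Applying the lemma to $F_+$ gives $P\in\cS_K$ with
\[
\|T_{2s}b-P\|_2\le3\eta N .
\]
The scalar function $|T_{2s}b-P|^2$ has degree at most $4K<d$. Its mean over $\code+e$ therefore equals its mean over all words. By Markov's inequality, for all but a fraction $36\eta^2N^2/\epsilon^2$ of the codewords $c$, the word $x=c+e$ satisfies $|T_{2s}b(x)-P(x)|\le\epsilon/2$.

For such $x$ we have $L(\tilde z(x))\succeq-(\epsilon/2)I$, since $P(x)\succeq0$. Hence
\[
\frac{\tilde z(x)+(\epsilon/2)\bar z}{1+\epsilon/2}\in\cQ .
\]
By (\ref{eq:marg}), this point has $f_i^{(x_i)}\ge(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$ for all $i\in S$. Substituting the value of $\eta$ gives the stated bound.
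\end{pf}

The convex hull of $\Xi(\code)$ is the projection of a simplex with $|\code|\le q^n$ vertices. This is an invariant LP which performs ML decoding. So when $d=\Omega(n)$, the exponent in (a) is optimal up to a constant, and that in (b) up to a factor $O(\log^2n)$.

The theorem also shows that short parity checks are necessary for efficient convex decoding, whatever the formulation.

\begin{corollary}
Fix a symmetric channel of positive capacity. Suppose that a sequence of codes has convex decoders of size $n^{O(1)}$ whose average codeword error probability is bounded away from $1$. Then there is $W=O(\log n\,(\log\log n)^2)$ such that the codes have $\Omega(n/W)$ parity checks of weight at most $W$ with disjoint supports.
\end{corollary}

\begin{pf}
Apply Theorem~\ref{thm:main}(b) with $\delta=p_0/2$. Choose $W$ of the stated order so that every $d>W$ satisfies the size condition. Take a maximal family of parity checks of weight at most $W$ with disjoint supports, and let $S$ be the set of uncovered coordinates. If $|S|\ge(1-\epsilon)n$, then $d(S)>W$, which contradicts the theorem for large $n$. So the family covers more than $\epsilon n$ coordinates.
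\end{pf}

\section{Applications: PSK Modulation, LDPC Codes and Sum-Product Decoding}
\subsection{Random Codes and Reed--Muller Codes with PSK}
For $\rrr=\mathbb{Z}_q$, the natural mapping to $q$-PSK on the additive white Gaussian noise channel satisfies the symmetry condition \cite{Flanagan}. Its log-likelihood ratios are integrable, and ties have probability zero.

Let $\code$ be generated by $k=\Omega(n)$ independent uniform words. A fixed nontrivial character is trivial on all of them with probability at most $2^{-k}$. A union bound gives $d(\cI)=\Omega(n)$ with high probability. So at every fixed signal-to-noise ratio, every convex decoder of size $\exp(o(n/\log^2n))$ returns, with high probability and after rounding, the nearest constellation point in all but $o(n)$ positions.

The binary Reed--Muller code of order $r$ has dual distance $2^{r+1}$. This is $n^{1/2+o(1)}$ when the rate tends to a constant in $(0,1)$. With binary PSK, the same conclusion therefore holds for these codes for all convex decoders of size at most $\exp(n^{1/2-\gamma})$, for any fixed $\gamma>0$.

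\subsection{Random Regular LDPC Codes}
Consider the binary $(d_v,d_c)$-regular ensemble, in which the sockets of $n$ variables are matched uniformly at random to those of $m=nd_v/d_c$ checks. These codes have small dual distance, but few coordinates need to be deleted to make it large.

\begin{theorem}
Fix $R\in(0,1)$. Let $d_c$ be sufficiently large in terms of $R$, let $3\le d_v\le(1-R)d_c$, and put $\rho=11(\log d_c)/d_c$. With probability $1-o(1)$, the code has a set $S$ with $|S|\ge(1-\rho)n$ and $d(S)=\Omega(n)$. For such codes, on a binary symmetric channel with fixed crossover probability $p\in(\rho,1/2)$, every convex decoder of size $\exp(o(n/\log^2n))$ has average codeword error probability $1-o(1)$.
\end{theorem}

\begin{pf}
For a set $X$ of $t=\alpha m$ checks, let $u_X$ be the sum of the corresponding rows. If $d_v$ is even, complementary sets have the same sum, and we assume $\alpha\le1/2$. Put $\alpha_0=d_c^{-4}$ and assume $d_c\ge32$.

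\emph{Small sets.} Let $\alpha\le\alpha_0$, and expose the $td_c$ edges of $X$ one at a time. Each reaches a previously reached variable with conditional probability at most $2\alpha d_v$. If $u_X$ has weight less than $td_c/2$, this happens at least $td_c/4$ times. That event has probability at most
\[
2^{td_c}(2\alpha d_v)^{td_c/4}\le\alpha^{td_c/8}.
\]
There are at most $(3/\alpha)^t$ sets of size $t$. The union bound is thus at most $\sum_{1\le t\le\alpha_0m}(t/m)^t=o(1)$. So with high probability, every small set has $u_X$ of weight at least $td_c/2$.

\emph{Large sets.} Let $\alpha\ge\alpha_0$. The variable sockets matched to $X$ may be generated by selecting each socket independently with probability $\alpha$ and conditioning on their number. The conditioning event has probability at least $1/(nd_v+1)$. Before conditioning, each variable independently has even parity with probability at most $\exp(-g(\alpha d_v))$, where
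\[
g(\xi)=-\log\frac{1+\exp(-2\xi)}{2}.
\]
Let $h$ be the binary entropy function. The expected number of sets of size $\alpha m$ with $u_X$ of weight at most $\gamma n$ is at most
\[
(nd_v+1)\exp\Big(n\Big[\frac{d_v}{d_c}h(\alpha)+h(\gamma)-(1-\gamma)g(\alpha d_v)\Big]\Big).
\]

The function $g$ is concave and increases from $0$ to $\log2$. Choose $\xi_0$ with $g(\xi_0)>(1-R)\log2$. If $\xi=\alpha d_v\ge\xi_0$, then $(d_v/d_c)h(\alpha)<g(\xi)$. If $\xi<\xi_0$, then for large $d_c$,
\[
\frac{d_v}{d_c}h(\alpha)\le\xi\,\frac{1+4\log d_c}{d_c}<\xi\,\frac{g(\xi_0)}{\xi_0}\le g(\xi).
\]
By compactness, the exponent is uniformly negative for some $\gamma\in(0,1/2)$. So with high probability, every large set has $u_X$ of weight greater than $\gamma n$.

\emph{Choice of $S$.} Fix a graph with both properties. Call two checks adjacent if they share a variable. There are at most $n(3d_c^2)^t$ connected sets of $t$ checks. Delete each coordinate independently with probability $10(\log d_c)/d_c$. For a small connected set $X$ of size $t$, the support of $u_X$ is missed with probability at most $d_c^{-5t}$. Delete one further coordinate from each missed support. The expected number of deletions is at most
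\[
\frac{10n\log d_c}{d_c}+n\sum_{t\ge1}(3d_c^{-3})^t\le\rho n .
\]
Fix an outcome with at most $\rho n$ deletions, and let $S$ be the set of remaining coordinates.

A nonzero dual codeword of weight at most $\gamma n$ equals $u_X$ for some small nonempty $X$. Its support contains that of $u_{X'}$ for each connected component $X'$ of $X$, so it is not contained in $S$. Hence $d(S)>\gamma n$.

Finally, apply Proposition~\ref{prop:reach}(b) with $\epsilon<p-\rho$. Up to an additive constant and a positive factor, the cost is $\sum_i(1-f_i^{(y_i)})$. With high probability some feasible point has cost at most $(\rho+\epsilon)n$, while the transmitted codeword has cost $(p+o(1))n$.
\end{pf}

For large $d_v$, the basic LP decoder already corrects a fraction $\Omega(1/d_c)$ of errors on these codes \cite{FMSSW,GL}. At a fixed rate, the ML threshold stays bounded away from zero as $d_c$ grows. Thus no relaxation of size $\exp(o(n/\log^2n))$ improves on the basic threshold by more than a factor $O(\log d_c)$.

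\subsection{Comparison with Sum-Product Decoding}
We use the following consequence of \cite{KRU}, together with the standard concentration results for density evolution \cite{RU}. For every binary symmetric-output memoryless channel and every $\epsilon>0$, there are an integer $t$ and a sequence of bounded-degree Tanner graphs of growing length $n$ with these properties. The rate is within $\epsilon$ of capacity. After $t$ SP iterations the bit error rate is at most $\epsilon$. For each fixed radius, all but $o(n)$ nodes have a cycle-free neighborhood.

\begin{theorem}
Fix a binary-input channel of positive capacity satisfying the symmetry condition, and let $0<\delta<p_0$. There is a sequence of binary linear codes of growing length $n$, with rate at least the capacity minus $\delta$, such that:

(a) a constant number of SP iterations, on a Tanner graph with $O(n)$ edges and some punctured nodes, gives bit error rate at most $\delta$;

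(b) for a uniformly random codeword, every convex decoder of size $\exp(o(n/\log^2n))$ satisfies (\ref{eq:nogain}) and makes a codeword error with probability $1-o(1)$.
\end{theorem}

\begin{pf}
Start from the graphs above, with length $n_0$ and a small $\epsilon$. Let $D$ bound the number of variables within distance $2t$ of a variable. Let $\beta<1$ be the Bhattacharyya parameter of the channel, and choose $r$ with $3D\beta^r\le\epsilon$.

Introduce $k=\lfloor\epsilon n_0/r\rfloor$ new information bits, called seeds. For each $i\le n_0$, let $v_i$ be the sum of three distinct seeds, chosen at random. A codeword of the new code consists of $c+v$, where $c$ is an original codeword, followed by $r$ copies of each seed. This is a coset construction as in \cite{BB}, with the choice of coset carried inside the codeword. The rate loss is at most $\epsilon$.

(b) A given set of $j$ of the linear forms $v_i$ sums to zero only if its $3j$ seed choices can be matched in equal pairs. For large $k$, this has probability at most $2^j(3j/k)^{3j/2}$. Summing over all sets of size at most $\gamma n_0$ gives at most
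\[
\sum_{1\le j\le\gamma n_0}\big(C'\sqrt{j/n_0}\big)^j ,
\]
where $C'$ depends only on $\epsilon$ and $r$. This is $o(1)$ for small $\gamma$. So with high probability, the set $S$ of the first $n_0$ coordinates has $d(S)>\gamma n_0$. Also $|S|\ge(1-\epsilon)n$. Theorem~\ref{thm:main}(b) applies if $\epsilon$ is small enough.

(a) Keep the original graph, with its variables $c_i$ punctured. For each $i$, add a check joining $c_i$, the transmitted bit $c_i+v_i$, and its three seeds. Join one transmitted copy of each seed to the other copies by checks of degree two. The seed attachments are random with bounded expected degree. So with high probability, all but $o(n)$ nodes still have a cycle-free neighborhood of radius $2(t+3)$.

At such a node, $t+3$ iterations compute the maximum a posteriori decision for the code of the neighborhood tree. By the SP argument in \cite{Flanagan}, its error probability is the same for every codeword. It is therefore at most the average error probability of any other rule using that neighborhood.

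Consider the following rule for the bit $c_i+v_i$. Decide each of the at most $3D$ relevant seeds from its $r$ copies. Use these decisions to correct the signs of the log-likelihood ratios. Run the original decoder to estimate $c_i$, and add the estimate of $v_i$. The error probability exceeds that of the original decoder by at most $3D\beta^r\le\epsilon$. The seeds themselves are decided with error probability at most $\beta^r$. The bit error rate is thus at most $2\epsilon+o(1)$, and it remains to take $\epsilon$ small.
\end{pf}

\appendix[Proof of Lemma~\ref{lem:sos}]
For $F\succeq0$, let $\|F\|_\infty$ be the largest operator norm of a value of $F$, and put
\[
\nu(F)=\big(\|F\|_\infty\,\Ex\tr F\big)^{1/2}\ge\|F\|_2 .
\]
The distance to $\cS_K$ is subadditive and positively homogeneous. It does not increase under $T_t$, because $T_t$ is a contraction and averages functions obtained by fixing coordinates, which preserves $\cS_K$.

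Put $t=s/(2M)$. In Steps 1--4, assume $\|F\|_\infty=1$ and put $\Phi=T_tF$, so that $0\preceq\Phi\preceq I$.

\smallskip
\emph{Step 1: a decomposition of the noisy square.}
For $0\le i\le J$, put $t_i=2^it$ and $\pi_i=1-\exp(-t_i)$. Then $t_i/2\le\pi_i\le t_i$. Give each coordinate an independent exponential clock of rate $1$, and let $E_i$ be the set of coordinates whose clock rings by time $t_i$.

For a set $E$ and an index $v$ supported in $E$, let $\Phi_{E,v}$ be the average of $\Phi\chi_v$ over the coordinates in $E$. Put $\sigma^2=16/t$ and $k_i=4(i+1)^2\sigma^2$. Say that $v$ \emph{passes test $i$} if
\[
|\supp(v)\cap E_i|\le k_i\pi_i .
\]
Define $G_i$ and $R_i$ as the expectation, over the clocks, of $\sum_v\Phi_{E_i,v}^*\Phi_{E_i,v}$. For $G_i$, the sum is over those $v$ supported in $E_i$ which pass tests $0,\ldots,i$. For $R_i$, it is over those which pass tests $0,\ldots,i-1$ and fail test $i$. Parseval's identity in the newly added coordinates gives
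\[
T_{t_0}(\Phi^2)=G_0+R_0,\qquad T_{t_i-t_{i-1}}G_{i-1}=G_i+R_i .
\]
Hence $0\preceq R_i\preceq T_{t_i}(\Phi^2)\preceq I$, and
\begin{equation}
T_{Mt}(\Phi^2)=G_J+\sum_{i=0}^JT_{(M-2^i)t}R_i .
\label{eq:split}
\end{equation}

\smallskip
\emph{Step 2: the terms $R_i$ are small.}
By orthogonality,
\[
\Ex\tr R_i=\sum_u\exp(-2t|u|)\,|\hat F(u)|^2\Pr(u\text{ first fails test }i).
\]
Let $Y$ be binomial with parameters $j\ge1$ and $\pi$. Then $\Ex\lambda^Y\le\exp(j\pi(\lambda-1))$. Take $\lambda=\sqrt{k/j}$ and use $\log\lambda\ge1-1/\lambda$. This shows that
\[
\exp\big(-\pi(\sqrt k-\sqrt j)^2\big)
\]
bounds $\Pr(Y\ge k\pi)$ when $k\ge j$, and bounds $\Pr(Y\le k\pi)$ when $k\le j$.

Let $i\ge1$. If $\sqrt{|u|}\le(2i+1)\sigma$, apply this bound to the event of failing test $i$. Otherwise apply it to the event of passing test $i-1$. In both cases, the probability of first failing test $i$ is at most
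\[
\exp(-\pi_{i-1}\sigma^2)\le\exp(-4\cdot2^i).
\]
Now let $i=0$. If $|u|\le\sigma^2$, the probability of failure is at most $\exp(-8)$. Otherwise $\exp(-2t|u|)\le\exp(-32)$. Since $\sum_u|\hat F(u)|^2\le\Ex\tr F$, we obtain for all $i$
\begin{equation}
\nu(R_i)\le\exp(-2^{i+1})\,\nu(F).
\label{eq:rem}
\end{equation}

\smallskip
\emph{Step 3: an inequality in one coordinate.}
Let $\pi=\pi_J=1-\exp(-s/2)$. Let $\phi=\phi_0+\phi_1$ be a function on $\rrr$ with values in a complex Hilbert space, where $\phi_0$ is constant and $\Ex\phi_1=0$. Put $\alpha=|\phi_0|^2$, $\beta=\Ex|\phi_1|^2$ and
\[
g_\zeta=\pi(\alpha+\beta/2)+(1-\pi)|\phi_0+\zeta\phi_1|^2 .
\]
We claim that there is a bounded convex open set $U\subset\mathbb{C}$ containing $[0,1]$, depending only on $q$ and $s$, such that
\begin{equation}
\Ex g_\zeta^2\le\Ex|\phi|^4\qquad(\zeta\in U).
\label{eq:one}
\end{equation}

First let $\zeta\in[0,1]$, and put $\bar g=g_\zeta+\pi\beta/2$. By convexity, $\bar g$ is at most a convex combination of $|\phi|^2$ and $\Ex|\phi|^2$. So $\Ex\bar g^2\le\Ex|\phi|^4$. Also $g_\zeta^2\le\bar g^2-(\pi\beta/2)\bar g$ and $\Ex\bar g\ge\alpha+\pi\beta$. Thus
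\[
\Ex g_\zeta^2\le\Ex|\phi|^4-\frac{\pi^2}{2}(\alpha\beta+\beta^2).
\]
For complex $\zeta$, with $\alpha'=\alpha+\pi\beta/2$, we have
\begin{align*}
\Ex g_\zeta^2={}&(\alpha')^2+2\alpha'(1-\pi)|\zeta|^2\beta\\
&+(1-\pi)^2\,\Ex\big(2\,\mathrm{Re}\langle\phi_0,\zeta\phi_1\rangle+|\zeta\phi_1|^2\big)^2 .
\end{align*}
Since $|\phi_1|^2\le q\beta$ pointwise, this expression is Lipschitz on $|\zeta|\le2$ with constant $O_q(\alpha\beta+\beta^2)$. So (\ref{eq:one}) holds on a sufficiently thin neighborhood of $[0,1]$.

\smallskip
\emph{Step 4: $G_J$ is close to $\cS_K$.}
The quantity $g_\zeta$ is the squared norm of the vector with components
\[
\sqrt{1-\pi}\,Z_\zeta\phi,\quad\sqrt\pi\,\phi_0,\quad\sqrt{\pi/2}\,\hat\phi(\gamma)\;\;(\gamma\in\rrr\setminus\{0\}).
\]
So (\ref{eq:one}) says that the linear map from $\phi$ to this vector is an $L^4$ contraction, for every Hilbert space of values. Apply this map to $\Phi$ in each coordinate in turn. For $\zeta\in U$ we obtain
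\begin{equation}
\Ex_x\Big(\Ex_{E_J}\sum_v2^{-|v|}\,|Z_\zeta\Phi_{E_J,v}(x)|^2\Big)^2\le\|\Phi\|_4^4 .
\label{eq:tensor}
\end{equation}

Write $G_J=\Psi^*\Psi$, where $\Psi$ stacks the matrices $\Phi_{E_J,v}$ which occur in $G_J$, each multiplied by the square root of the probability of $(E_0,\ldots,E_J)$. By (\ref{eq:split}), $\|\Psi\|_4\le\|\Phi\|_4$. Every $v$ which occurs passes test $J$, so
\[
|v|\le k_J\pi_J\le k:=64M(J+1)^2 .
\]
Hence (\ref{eq:tensor}) gives $\|Z_\zeta\Psi\|_4\le2^{k/2}\|\Phi\|_4$ for $\zeta\in U$.

We now truncate after a change of variable, as in Barvinok's interpolation method \cite{Barvinok}. Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$ and $\varphi(\omega)=1$ for some $\omega\in(0,1)$. Expand
\[
Z_{\varphi(\xi)}\Psi=\sum_{l\ge0}\Psi_l\,\xi^l .
\]
Since $\varphi(0)=0$, the function $\Psi_l$ has degree at most $l$. Cauchy's estimate gives $\|\Psi_l\|_4\le2^{k/2}\|\Phi\|_4$. Put $\tilde\Psi=\sum_{l\le K}\Psi_l\omega^l$. If $C$ is large enough, then
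\[
\|\Psi-\tilde\Psi\|_4\le\frac{2^{k/2}\omega^{K+1}}{1-\omega}\|\Phi\|_4\le\tfrac13(3/4)^M\|\Phi\|_4 .
\]
H\"older's inequality now gives
\[
\|\Psi^*\Psi-\tilde\Psi^*\tilde\Psi\|_2\le(3/4)^M\|\Phi\|_4^2 .
\]
Finally, $\|\Phi\|_4^4\le N\|\Phi\|_2^2\le N\nu(F)^2$. Therefore
\begin{equation}
\dist(G_J,\cS_K)\le\theta\,\nu(F),\qquad\theta=\sqrt N\,(3/4)^M .
\label{eq:good}
\end{equation}

\smallskip
\emph{Step 5: iteration.}
For integers $m\ge0$, let $D_m$ be the supremum of $\dist(T_{mt}F,\cS_K)/\nu(F)$ over nonzero $F\succeq0$ of order at most $N$. Then $D_m\le1$.

Normalize $F$ as before, and write $\Phi=(\Phi-\Phi^2)+\Phi^2$. We have $0\preceq\Phi-\Phi^2\preceq I/4$, so $\nu(\Phi-\Phi^2)\le\nu(F)/2$. For $m>M$, equations (\ref{eq:split}), (\ref{eq:rem}) and (\ref{eq:good}) give
\[
D_m\le\tfrac12D_{m-1}+\sum_{i=0}^J\exp(-2^{i+1})\,D_{m-1-2^i}+\theta .
\]
Numerically,
\[
\sum_{i\ge0}\exp(-2^{i+1})(4/3)^{2^i}<\tfrac14 .
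\]
It follows by induction that $D_m\le(3/4)^{m-M}+4\theta$, the cases $m\le M$ being trivial. Taking $m=2M$ yields
\begin{equation}
\dist(T_sF,\cS_K)\le5\theta\,\nu(F)\qquad\text{for all }F\succeq0 .
\label{eq:nu}
\end{equation}

\smallskip
\emph{Step 6: passage to the $L^2$ norm.}
Write $F=\int_0^\infty\Pi_\lambda\,d\lambda$, where $\Pi_\lambda(x)$ projects onto the eigenspaces of $F(x)$ with eigenvalue greater than $\lambda$. Then
\[
\nu(\Pi_\lambda)\le\min\big(\sqrt N,\|F\|_2/\lambda\big),
\]
and $\Pi_\lambda=0$ for $\lambda\ge q^{n/2}\|F\|_2$. Applying (\ref{eq:nu}) to each $\Pi_\lambda$ and integrating,
\[
\dist(T_sF,\cS_K)\le5\theta\big(1+\tfrac12\log(Nq^n)\big)\|F\|_2 .
\]
This is at most $CnN(3/4)^M\|F\|_2$ when $C$ is large enough.\hfill$\blacksquare$

\end{document}
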